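# THE EXACT LOWER STEP CONDITION FOR A CYCLIC MODIFIED MANN SCHEME WITH A GENERALIZED EQUILIBRIUM STEP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Y. Liu proved weak convergence of a scheme that alternates growing powers of finitely many asymptotically strict pseudo-contractions with a generalized equilibrium step of size $\lambda_n$, assuming $\inf\lambda_n>0$. Keeping the other hypotheses, we determine how far this one can be weakened. Weak convergence to a common solution holds for all data if and only if $\sum\lambda_n=\infty$ and, for some $\delta>0$, the runs of consecutive steps below $\delta$ have uniformly bounded sums. Thus every step sequence tending to zero fails for some data, even with one nonexpansive mapping and constant weights. For averaged mappings, constant weights and steps proportional to $(n+1)^{-p}$, $p\ge0$, weak convergence to a common solution holds for all data if and only if $p\le 1/8$.

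*Mathematics Subject Classification.* 47H05, 47H09, 47J25.

*Key words and phrases.* Generalized equilibrium problem, asymptotically strict pseudo-contraction, vanishing steps, weak convergence, counterexample.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. The bifunction $F:C\times C\to\mathbb R$ has the following properties for all $x,y,z\in C$:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

The mapping $A:C\to H$ satisfies $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ with $\alpha>0$. The generalized equilibrium problem asks for $z\in C$ with
$$G(z,y):=F(z,y)+\langle Az,y-z\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$
Its solution set is $\Omega$.

The mappings $T_1,\dots,T_N:C\to C$ are asymptotically $\kappa$-strict pseudo-contractions with summable excess, that is,
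$$\|T_i^hx-T_i^hy\|^2\le k_h^2\|x-y\|^2+\kappa\|(I-T_i^h)x-(I-T_i^h)y\|^2,\quad h\ge1,$$
where $0\le\kappa<1$, $k_h\ge1$ and $\sum(k_h-1)<\infty$. Nonexpansive mappings qualify for every $\kappa$. In particular, so do *averaged* mappings $(1-\vartheta)I+\vartheta R$, where $0<\vartheta<1$ and $R:C\to H$ is nonexpansive. We write $\mathcal F_0$ for the set of common fixed points and assume that $\mathcal F=\mathcal F_0\cap\Omega\ne\emptyset$.

Mann steps with growing powers go back to Schu [13]. They were applied to the present class by Kim and Xu [7], and in cyclic form by Qin et al. [12]. Liu [8] added the equilibrium step of Takahashi and Takahashi [15]. For $n\ge0$, write $n=(h-1)N+i-1$ with $1\le i\le N$. Starting from $x_0\in C$, Liu's scheme determines $x_{n+1}\in C$ by
$$\begin{cases}y_n=\alpha_nx_n+(1-\alpha_n)T_i^hx_n,\\ F(x_{n+1},y)+\langle Ay_n,y-x_{n+1}\rangle+\frac1{\lambda_n}\langle y-x_{n+1},x_{n+1}-y_n\rangle\ge0,\quad\forall y\in C.\end{cases}\tag{1.2}$$
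We always assume that, for some $\epsilon>0$,

(B) $\kappa+\epsilon\le\alpha_n\le1-\epsilon$ and $0<\lambda_n\le\bar\lambda<2\alpha$.

**Theorem 1.1** ([8, Theorem 3.1]). *If $\inf\lambda_n>0$, then $\{x_n\}$ converges weakly to the point $z=\lim P_{\mathcal F}x_n$ of $\mathcal F$. The convergence is strong when some $T_i$ is semi-compact.*

A positive lower bound on the steps is also assumed in the weak convergence theorems of Tada and Takahashi [14] and Moudafi [9]. For resolvents of one monotone operator, however, Brézis and Lions [3] need only $\sum\lambda_n^2=\infty$. Passty [10] allows vanishing steps for several operators and obtains convergence of weighted means. The recent preprint [16] gives thresholds for vanishing resolvent parameters in viscosity schemes, where they are compared with the anchoring weights. The scheme (1.2) has no anchor, and our concern is with its iterates themselves.

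We show that the exact replacement for $\inf\lambda_n>0$ is

(D) $\sum\lambda_n=\infty$, and there are $\delta,M>0$ such that $\lambda_m+\dots+\lambda_n\le M$ whenever $\lambda_m,\dots,\lambda_n$ are all less than $\delta$.

The main work is a counterexample for every step sequence violating (D), every $N$, and every choice of weights in (B). In particular, the Brézis–Lions condition is insufficient, and so is every rate of decay to zero, however slow. For averaged mappings and constant weights some decay is possible, and we show that the critical exponent is $1/8$.

Following a slowly traversed curve on the unit sphere, with the help of the cone it generates, is an idea from the counterexamples to *strong* convergence of Genel and Lindenstrauss [5] and Hundal [6]. We also use Pierra's product space device [11]. The additional idea here is that growing powers act as a clock. If $U$ is a periodic translation group and $t\theta$ is its period, then $U(\theta)^h=U((h-t)\theta)$. This pushes backward shortly before cycle $t$ and forward afterwards. A chain of such translations accelerates the iterates at a prescribed time.

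## 2. Preliminaries

Weak convergence is written $\rightharpoonup$, the metric projection onto $K$ is $P_K$, and $t_+=\max\{t,0\}$. We call $T$ semi-compact if every bounded sequence with $\|x_n-Tx_n\|\to0$ has a strongly convergent subsequence. We often use
$$\|(1-\beta)x+\beta y\|^2=(1-\beta)\|x\|^2+\beta\|y\|^2-\beta(1-\beta)\|x-y\|^2.\tag{2.1}$$

**Lemma 2.1** ([2], [4]). *For $\lambda>0$ and $x\in H$, exactly one point $z=J_\lambda x\in C$ satisfies $F(z,y)+\lambda^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $J_\lambda$ is firmly nonexpansive.*

**Lemma 2.2** ([7], [12]; see [8, Lemmas 2.4, 2.5, 2.7]). *The powers of $T_i$ have a common Lipschitz constant $L$, the fixed point set of $T_i$ is closed and convex, and $I-T_i$ is demiclosed at zero.*

Put $R_\lambda=J_\lambda(I-\lambda A)$. Then $x_{n+1}=R_{\lambda_n}y_n$, and $R_\lambda$ fixes the points of $\Omega$. Let $w=x-y$, $w^+=R_\lambda x-R_\lambda y$ and $a=Ax-Ay$. Firm nonexpansiveness gives
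$$2\langle w-w^+,w^+\rangle\ge2\lambda\langle a,w^+\rangle\ge2\lambda\alpha\|a\|^2-2\lambda\|a\|\|w-w^+\|\ge-\tfrac{\lambda}{2\alpha}\|w-w^+\|^2.$$
Hence
$$\|w^+\|^2\le\|w\|^2-\big(1-\tfrac\lambda{2\alpha}\big)\|w-w^+\|^2.\tag{2.2}$$
The defining inequality also gives $R_\lambda y=J_\mu\big(y-\mu Ay+(1-\mu/\lambda)(R_\lambda y-y)\big)$. Therefore
$$\|R_\mu y-R_\lambda y\|\le|1-\mu/\lambda|\,\|R_\lambda y-y\|.\tag{2.3}$$

The next lemma collects the parts of the argument in [8] that need no lower bound on the steps.

**Lemma 2.3.** *Let $\{x_n\}$ be given by (1.2), and put $d_n=\|x_{n+1}-y_n\|$.*

(i) *$\lim\|x_n-x^*\|$ exists for every $x^*\in\mathcal F$. The sequences $\{d_n\}$ and $\{\|x_{n+1}-x_n\|\}$ are square summable.*

(ii) *$\|x_n-T_ix_n\|\to0$ for each $i$. All weak cluster points lie in $\mathcal F_0$, and at most one lies in $\mathcal F$.*

(iii) *For $y\in C$,*
$$\lambda_nG(y,x_{n+1})\le\langle y-x_{n+1},x_{n+1}-y_n\rangle+\alpha^{-1}\lambda_nd_n\|y-x_{n+1}\|.\tag{2.4}$$
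*Along any subsequence with $d_n/\lambda_n\to0$, all weak cluster points lie in $\mathcal F$.*

(iv) *If $x_n\rightharpoonup z\in\mathcal F$, then $P_{\mathcal F}x_n\to z$.*

*Proof.* By (2.1) and (B),
$$\|y_n-y\|^2\le k_h^2\|x_n-y\|^2-\epsilon^2\|x_n-T_i^hx_n\|^2,\quad y\in\mathcal F_0.\tag{2.5}$$
Together with (2.2) and $\sum(k_h-1)<\infty$, this proves (i) and shows that $\|x_n-T_i^hx_n\|\to0$. With $i,h$ associated with $n$,
$$\|x_n-T_ix_n\|\le(1+L)\|x_{n+N}-x_n\|+\|x_{n+N}-T_i^{h+1}x_{n+N}\|+L\|T_i^hx_n-x_n\|\to0.$$
Since $x_{n+1}-x_n\to0$, the same holds for each fixed $i$. Lemma 2.2 places the weak cluster points in $\mathcal F_0$. If two of them, $z$ and $z'$, lie in $\mathcal F$, then $\langle x_n,z-z'\rangle$ converges by (i), so $z=z'$.

Inequality (2.4) follows from (1.2), the inequality $G(y,x)\le-G(x,y)$, and the $\alpha^{-1}$-Lipschitz continuity of $A$. A cluster point $w$ as in (iii) thus satisfies $G(y,w)\le0$ for all $y\in C$. With $y_t=ty+(1-t)w$ we get $0=G(y_t,y_t)\le tG(y_t,y)$, and (A3) yields $w\in\Omega$. This also shows that $\Omega=\{w\in C:G(\cdot,w)\le0\}$ is closed and convex.

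Finally, put $u_n=P_{\mathcal F}x_n$. Uniformly for $m\ge n$, as $n\to\infty$,
$$\|u_m-u_n\|^2\le\|x_m-u_n\|^2-\|x_m-u_m\|^2\le(1+o(1))\|x_n-u_n\|^2-\|x_m-u_m\|^2.$$
So $\|x_n-u_n\|$ converges and $\{u_n\}$ is Cauchy. Passing to the limit in $\langle x_n-u_n,z-u_n\rangle\le0$ proves (iv). □

The steps $(h-1)N\le n<hN$ form *cycle $h$*. Put
$$z_h=x_{(h-1)N},\qquad\beta_{h,i}=1-\alpha_{(h-1)N+i-1},\qquad\mu_h=\sum_{n=(h-1)N}^{hN-1}\lambda_n.$$
The following lemma compares $\{z_h\}$ with a prescribed sequence.

**Lemma 2.4.** *Let $A=0$, let the $T_i$ be nonexpansive, and suppose that $0\in\mathcal F$ and $\|x_0\|\le2$. Fix $h$ and points $r,r^+\in C$ of norm at most $2$. Suppose that $g,\zeta_1,\dots,\zeta_N\in H$ satisfy*
$$F(r,y)+\langle g,y-r\rangle\ge0,\qquad\langle\zeta_i,y-r\rangle\ge-2\|\zeta_i\|\|y-T_i^hy\|,\qquad\forall y\in C.\tag{2.6}$$
*Put $b_i=\beta_{h,i}(T_i^hr-r)$ and*
$$v=\mu_hg+\sum_i(b_i+\zeta_i),\qquad\rho=\mu_h\|g\|+\sum_i(\|b_i\|+\|\zeta_i\|).$$
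*Then, with $c$ depending only on $N$ and $\epsilon$,*
$$\|z_{h+1}-r^+\|^2\le\|z_h-r\|^2+c\big(\rho^2+\|r^+-r-v\|\big).$$

*Proof.* The cycle consists of $2N$ moves $a\mapsto a^+=a+d$. For a Mann move, (2.1) gives
$$\|a^+-r-b_i\|^2\le\|a-r\|^2-\epsilon\|d-b_i\|^2,$$
while (2.6) gives $0\le2\langle\zeta_i,a-r\rangle+4\epsilon^{-1}\|\zeta_i\|\|d\|$. Hence
$$\|a^+-r\|^2\le\|a-r\|^2-\epsilon\|d\|^2+2\langle b_i,a^+-r\rangle+2\langle\zeta_i,a-r\rangle+\tfrac4\epsilon(\|b_i\|+\|\zeta_i\|)\|d\|.$$
For an equilibrium move with step $\lambda$, we have $\langle a^+-r,d\rangle\le\lambda F(a^+,r)\le\lambda\langle g,a^+-r\rangle$. Hence
$$\|a^+-r\|^2\le\|a-r\|^2-\|d\|^2+2\lambda\langle g,a^+-r\rangle.$$
Let $D$ be the total length of the $2N$ moves. Every intermediate point is within $D$ of $z_{h+1}$. Adding the inequalities gives
$$\|z_{h+1}-r\|^2\le\|z_h-r\|^2+2\langle v,z_{h+1}-r\rangle-\tfrac{\epsilon}{2N}D^2+\tfrac6\epsilon\rho D.$$
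Since $\|v\|\le\rho$, maximizing over $D$ yields
$$\|z_{h+1}-r-v\|^2\le\|z_h-r\|^2+(1+18N\epsilon^{-3})\rho^2.$$
Finally, $\|z_{h+1}-r^+\|\le4$, so $\|z_{h+1}-r^+\|^2\le\|z_{h+1}-r-v\|^2+8\|r^+-r-v\|$. □

Our examples are assembled from two kinds of mappings. The first moves several directions toward one ray and stops there. We call it a *valve*.

**Lemma 2.5.** *Let $w_0,w_1,\dots$ be a finite or infinite orthonormal basis of $Y$, and let $Y_+$ be the cone of vectors with nonnegative coordinates. Let $\nu_k\in(0,1]$, $k\ge1$, be square summable. There is a firmly nonexpansive, positively homogeneous mapping $V:Y\to Y_+$, fixing $0$ and $w_0$, with the following properties.*

(i) *$|\langle Vx,w_k\rangle|\le|\langle x,w_k\rangle|$ for $k\ge1$.*

(ii) *Let $x(\chi)=\sin\chi\,w_k+\cos\chi\,w_0$, where $0\le\chi\le\pi/2$. Then $\|V^hx(\chi)-x(\chi)\|\le h\nu_k$. If $\chi\ge h\nu_k$, then $V^hx(\chi)=(\cos\nu_k)^hx(\chi-h\nu_k)$.*

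(iii) *If $\dim Y=2$ and $h\ge4/\nu_1$, then $V^hY\subset\mathbb R_+w_0$.*

*Proof.* Put $v=\sum(\tan\nu_k)w_k$. Let $V$ be the mapping $J_1$ of Lemma 2.1 for the bifunction $\langle x,w_0\rangle\langle y,v\rangle-\langle x,v\rangle\langle y,w_0\rangle$ on $Y_+$. In coordinates, $x^+=Vx$ is the unique solution of
$$x_k^+=(x_k-x_0^+\tan\nu_k)_+\quad(k\ge1),\qquad x_0^+=\Big(x_0+\sum_{k\ge1}x_k^+\tan\nu_k\Big)_+.$$
This gives homogeneity and (i). Substitution shows that $Vx(\chi)=\cos\nu_k\,x(\chi-\nu_k)$ for $\chi\ge\nu_k$, and that $Vx(\chi)=\cos\chi\,w_0$ for $\chi\le\nu_k$. These formulas give (ii) and (iii). □

The second kind is a translation. Fix a smooth even function $\phi\ge0$, nonincreasing on $[0,\infty)$ and supported in $[-\frac12,\frac12]$, with $\int\phi^2=1$. Let $1\le L\le\Lambda-1$. The *track* of length $L$ and period $\Lambda$ is the curve $\gamma(s)=U(s)\phi$, $0\le s\le L$, where $U$ is the translation group of $L^2(\mathbb R/\Lambda\mathbb Z)$.

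**Lemma 2.6.** *For $0\le s\le L$, the following hold.*

(i) *The number $\langle\gamma(s),\gamma(t)\rangle$ is nonnegative for $t\in[0,L]$, and vanishes if $|s-t|\ge1$.*

(ii) *The numbers $\langle\gamma(s),\dot\gamma(0)\rangle$ and $\langle\gamma(s),-\dot\gamma(L)\rangle$ are nonnegative, and both vanish at $s=0$ and $s=L$.*

(iii) *If $h\theta\equiv\sigma\pmod\Lambda$, then*
$$U(\theta)^h\gamma(s)=\gamma(s)+\sigma\dot\gamma(s)+O(\sigma^2).$$
*The same formula holds for the firmly nonexpansive operator $\frac12(I+U(2\theta))$ in place of $U(\theta)$, with an additional error $O(h\theta^2)$. The constants depend only on $\phi$.*

*Proof.* We have $\langle\gamma(s),\gamma(t)\rangle=\psi(s-t)$, where $\psi=\phi*\phi$. This function is smooth, even and supported in $[-1,1]$. It is nonincreasing on $[0,\infty)$, as one sees by writing $\phi$ as a superposition of indicators of symmetric intervals. This proves (i). The numbers in (ii) are $-\psi'(s)$ and $\psi'(s-L)$.

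The first formula in (iii) is Taylor's formula. For the second, write $\frac12(I+U(2\theta))=U(\theta)Q$, where $Q=\frac12(U(\theta)+U(-\theta))$. Then $\|Q^h\gamma(s)-\gamma(s)\|\le h\|Q\gamma(s)-\gamma(s)\|=O(h\theta^2)$. □

## 3. Main results

**Theorem 3.1.** *Under the standing assumptions of Section 1, including (B), suppose that (D) holds. Then the sequence (1.2) converges weakly to a point $z\in\mathcal F$, and $z=\lim P_{\mathcal F}x_n$.*

*Proof.* By (D), infinitely many indices satisfy $\lambda_n\ge\delta$. By Lemma 2.3, $x_n$ converges weakly along these indices to some $z\in\mathcal F$. After a translation, $z=0$. We must show that every weak cluster point $w$ is $0$.

Fix $y\in\mathcal F_0$. From (2.4) and (2.5),
$$\lambda_nG(y,x_{n+1})\le\langle x_{n+1}-x_n,y\rangle+\tfrac12(\|x_n\|^2-\|x_{n+1}\|^2)+O(k_h-1)+O(\lambda_nd_n).$$
Put $t_n=\sum_{j<n}\lambda_j$, and let $X(t)=x_{n+1}$ on $[t_n,t_{n+1})$. Add these inequalities over a time interval, taking the appropriate fractions of the first and last. Since $\|x_n\|$ converges and $x_{n+1}-x_n\to0$, we obtain
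$$\int_a^bG(y,X(t))\,dt\le\langle X(b)-X(a),y\rangle+o(1)\tag{3.1}$$
as $a\to\infty$, uniformly for $0\le b-a\le M$.

Let $x_{n_j}\rightharpoonup w$, and let $m_j\ge n_j$ be the first index with $\lambda_{m_j}\ge\delta$. Put $a_j=t_{n_j}$ and $b_j=t_{m_j}$. Then $X(a_j)\rightharpoonup w$ and $X(b_j)\rightharpoonup0$. By (D) we may assume that $b_j-a_j\to\tau\in[0,M]$.

By (A4), there is $c>0$ with $G(w,X(t))\ge-c$ for all $t$. Thus (3.1) gives
$$\langle X(a_j+t),w\rangle\ge\|w\|^2-ct-o(1),\qquad0\le t\le M.\tag{3.2}$$
If $\tau=0$, taking $t=b_j-a_j$ shows that $w=0$.

Suppose that $\tau>0$. Passing to a subsequence, let $X(a_j+\cdot)\rightharpoonup X_\infty$ in $L^2(0,\tau;H)$, and put $Y(t)=\int_t^\tau X_\infty$. Fix $t<\tau$. The means of $X$ over $[a_j+t,b_j]$ converge weakly to $y=Y(t)/(\tau-t)$. For every $v\in H$, Lemma 2.3(ii) gives
$$\langle y,v\rangle\le\limsup_n\langle x_n,v\rangle\le\sup_{x\in\mathcal F_0}\langle x,v\rangle.$$
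Hence $y\in\mathcal F_0$. Jensen's inequality and weak lower semicontinuity now give
$$\liminf_j\int_{a_j+t}^{b_j}G(y,X(s))\,ds\ge(\tau-t)G(y,y)=0.$$
By (3.1), $\limsup_j\langle X(a_j+t),Y(t)\rangle\le0$. This holds for every $t<\tau$, and these functions are uniformly bounded. Fatou's lemma yields
$$\tfrac12\|Y(s)\|^2=\int_s^\tau\langle X_\infty(t),Y(t)\rangle\,dt=\lim_j\int_s^\tau\langle X(a_j+t),Y(t)\rangle\,dt\le0.$$
So $Y=0$ and $X_\infty=0$. Integrating (3.2) over $[0,s]$ gives $\|w\|^2\le cs/2$ for all small $s>0$. Thus $w=0$. The formula for the limit is Lemma 2.3(iv). □

**Theorem 3.2.** *Let $N\ge1$, let $\{\alpha_n\}$ and $\{\lambda_n\}$ satisfy (B), and let $\sum\lambda_n=\infty$. Suppose that*

(a) *condition (D) fails, or*

(b) *$\lambda_n=O(n^{-p})$ for some $p>1/8$.*

*Then there are a closed convex set $C\subset\ell^2$, a bifunction $F$ satisfying (A1)–(A4), nonexpansive mappings $T_1,\dots,T_N:C\to C$ and a point $x_0\in C$ such that, with $A=0$, we have $0\in\mathcal F$ and the sequence (1.2) does not converge weakly. In case (b), the mappings can be taken averaged.*

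*If $N\ge2$, then $C$ can be taken to be a half-space and $F$ a skew-symmetric bilinear form of rank two. In case (b), the mappings can then be taken firmly nonexpansive.*

*Proof.* We construct unit vectors $r_h$ that equal a fixed vector $q$ infinitely often and are orthogonal to $q$ infinitely often. Lemma 2.4 will keep $z_h$ close to them.

Write $\beta_h=\beta_{h,1}$ and $\eta_k=2^{-k}\eta$, where $\eta\in(0,1)$ is fixed at the end. Implied constants may depend on $N$, $\epsilon$, $\phi$ and the step sequence. They do not depend on $\eta$, on $k$, or on the parameters chosen below.

**Step 1. The reference sequence.** *Round $k$* consists of the cycles $\tau_k\le h<\tau_{k+1}$, where $\tau_1=1$. During this round $r_h$ passes through orthonormal vectors
$$e_k\to f_0\to f_1\to\dots\to f_{J+1}\to q\to e_{k+1}.$$
Put $\omega_k=\eta_k^2/\tau_k^2$ and $c_1=1$. The round has integer parameters $J\ge1$ and $t_1<\dots<t_{J+1}=m$, and positive parameters $W,\theta_0,\dots,\theta_J$. These and the $f_j$ depend on $k$, which we suppress. The parameters are chosen in Step 4, subject to
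$$m\ge\max\{W,4/\omega_k\},\qquad c_{k+1}:=W^{-1/2}\le\eta_kc_k.\tag{3.3}$$
Put $\nu_k=1/(mW)$. On each of the following pieces, the position $s_h$ starts from $0$.

*Entry arc.* Here $r_h=\cos s_h\,e_k+\sin s_h\,f_0$. Put $s_{h+1}=s_h+\frac12\beta_hh\omega_k$ as long as $\pi/2-s_h\ge2h\omega_k$, and then put $s_{h+1}=\pi/2$. The point $f_0$ is reached at a cycle $t_0=O(\omega_k^{-1/2})$, which does not depend on the parameters of the round. We shall have $t_1>t_0$.

*Tracks.* Put $\sigma_0(h)=h\theta_0$, and $\sigma_j(h)=(h-t_j)\theta_j$ for $j\ge1$. For $0\le j\le J$, let $\gamma_j$ be the track with length and period
$$L_j=\tfrac12\sum_{t_j\le h<t_{j+1}}\beta_h\sigma_j(h),\qquad\Lambda_0=L_0+1,\qquad\Lambda_j=t_j\theta_j\quad(j\ge1).$$
Step 4 will ensure that $1\le L_j\le\Lambda_j-1$. Note that $h\theta_j\equiv\sigma_j(h)\pmod{\Lambda_j}$. For $t_j\le h<t_{j+1}$, put $r_h=\gamma_j(s_h)$ and $s_{h+1}=s_h+\frac12\beta_h\sigma_j(h)$.

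We identify $\gamma_j(0)$ with $f_j$ and $\gamma_j(L_j)$ with $f_{j+1}$. Thus the space of this track is $X_j=\mathbb Rf_j\oplus\mathbb Rf_{j+1}\oplus X_j^\circ$. Let $E_k$ be the orthogonal sum of $\mathbb Re_k$, the lines $\mathbb Rf_j$ and the spaces $X_j^\circ$.

*Exit arc.* From cycle $m$ on, $r_h=\cos s_h\,f_{J+1}+\sin s_h\,q$. Put $s_{h+1}=s_h+\beta_hh\nu_k/\sqrt2$ as long as $\pi/2-s_h\ge2h\nu_k$, and then put $s_{h+1}=\pi/2$. This takes $O(W)$ cycles, during which $h\nu_k=O(1/W)$.

*Return arc.* Here $r_h=\cos s_h\,q+\sin s_h\,e_{k+1}$ and $s_{h+1}=\min\{s_h+\mu_hc_{k+1},\pi/2\}$. Since $\sum\mu_h=\infty$, the point $e_{k+1}$ is reached. This defines $\tau_{k+1}$.

**Step 2. The space and the mappings.** Let $E=\bigoplus_kE_k$ and $H=\mathbb Rq\oplus E\oplus E$. Denote the two copies of $x\in E$ by $x'$ and $x''$, and identify $x$ with $(x'+x'')/\sqrt2$. Let $P$ be the orthogonal projection of $H$ onto the resulting subspace $\mathbb Rq\oplus E$. Then $Px'=Px''=x/\sqrt2$.

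Let $K$ be the closed convex cone generated by all the arcs and tracks. Put $u=\sum c_ke_k$ and
$$C=\{x\in H:\langle x,q\rangle\ge0\},\qquad F(x,y)=\langle x,u\rangle\langle y,q\rangle-\langle x,q\rangle\langle y,u\rangle.$$
Define $S:H\to H$ as the orthogonal direct sum of the following components and the identity on the remaining subspace.

1. For each $k$, the *entry valve* is the planar valve with $w_0=f_0'$, $w_1=e_k'$ and angle $\omega_k$.
2. For each track we use $U(\theta_j)$ in case (a), and $\frac12(I+U(2\theta_j))$ in case (b). It acts on $X_j'$ for odd $j$ and on $X_j''$ for even $j$.
3. There is one *exit valve*, with $w_0=q$ and angles $\nu_k$. Its vector $w_k$ is the copy of $f_{J+1}$ in round $k$ that is not used by track $J$. The angles are square summable by (3.3).

These components act on mutually orthogonal subspaces. Thus $S$ is nonexpansive, and firmly nonexpansive in case (b). Also $S0=0$, $S(H)\subset C$ and $K\subset C$. If $Q_k$ is the projection onto $E_k'\oplus E_k''$, then Lemma 2.5(i) gives
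$$\|Q_kSx\|\le\|Q_kx\|.\tag{3.4}$$

**Step 3. The cost of a round.** Put $b_h=\beta_h(S^hr_h-r_h)$. We choose vectors $g_h,\zeta_h,\xi_h$ such that
$$\begin{gathered}F(r_h,y)+\langle g_h,y-r_h\rangle\ge0\quad(y\in C),\qquad\zeta_h\perp r_h,\qquad\zeta_h\perp S^h(H),\\ \langle\xi_h,y\rangle\ge0\quad(y\in K),\qquad\xi_h\perp r_h,\qquad\xi_h\perp q.\end{gathered}\tag{3.5}$$
Put
$$v_h=b_h+\mu_hg_h+\zeta_h+\xi_h,\qquad\rho_h=\|b_h\|+\mu_h\|g_h\|+\|\zeta_h\|+\|\xi_h\|.$$
The *cost* of cycle $h$ is $\rho_h^2+\|r_{h+1}-r_h-v_h\|$.

We take $\xi_h=\xi_h^0-(I-P)(b_h+\zeta_h)$, with $\xi_h^0$ specified below. The second term is orthogonal to $K$, which contains $q$ and $r_h$. Moreover,
$$v_h=Pb_h+\xi_h^0+\mu_hg_h+P\zeta_h.$$
At most three components of $S$ contribute to $b_h$, so we may estimate their costs separately. On each piece, one contribution produces the motion of $r_h$ to first order. Every other contribution is cancelled or counted as an error.

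*Contribution of track $j$.* Put $\mathcal E_j(h)=\sigma_j(h)^2$ in case (a), and $\mathcal E_j(h)=\sigma_j(h)^2+h\theta_j^2$ in case (b). While $r_h$ is on track $j$, Lemma 2.6 shows that its contribution to $Pb_h$ is
$$\tfrac12\beta_h\sigma_j(h)\dot\gamma_j(s_h)+O(\mathcal E_j(h))=r_{h+1}-r_h+O(\mathcal E_j(h)).$$

The projection onto $X_j$ of a point on the preceding piece is $af_j$, with $0\le a\le1$. For the following piece it is $af_{j+1}$, with $0\le a\le1$. For all other pieces it is zero. By Lemma 2.6(ii), the vectors $\dot\gamma_j(0)$ and $-\dot\gamma_j(L_j)$ therefore have nonnegative inner products with all of $K$. They are orthogonal to every piece other than track $j$. So their nonnegative multiples may be included in $\xi_h^0$ whenever $r_h$ is on another piece.

If $j\ge1$ and $r_h$ is on the preceding piece, then $\sigma_j(h)<0$. We cancel the first-order contribution by including $\frac12a\beta_h|\sigma_j(h)|\dot\gamma_j(0)$ in $\xi_h^0$. If $j\ge0$ and $r_h$ is on the following piece, then $\sigma_j(h)>0$, and we include $-\frac12a\beta_h\sigma_j(h)\dot\gamma_j(L_j)$. These are all the terms of $\xi_h^0$.

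On the entry arc, we count the contribution $O(h\theta_0)$ of track $0$ as an error. The tracks therefore cost $O(\theta_0t_0^2+\sum_j\Sigma_j)$, where
$$\Sigma_j=\sum_{h\in I_j}\mathcal E_j(h),\qquad I_j=\{h\ge t_0:r_h\not\perp X_j\}.$$

*Contribution of the entry valves.* On the entry arc, Lemma 2.5(ii) shows that the contribution to $Pb_h$ is $r_{h+1}-r_h+O(h^2\omega_k^2)$. In the last cycle of this arc the error is $O(h\omega_k)$. The total cost is $O(\omega_k^{1/2})=O(\eta_k)$.

On track $0$ this valve contributes nothing, because it fixes $\mathbb R_+f_0'$. On the return arc, the next entry valve contributes errors with sum $O(\tau_{k+1}^2\omega_{k+1})=O(\eta_k)$.

*Contribution of the exit valve.* On the exit arc, this valve acts on $2^{-1/2}\cos s_h\,w_k+\sin s_h\,q$. By concavity of $\arctan$, the angle between this vector and $q$ is at least $(\pi/2-s_h)/\sqrt2$. Except in the last cycle, its contribution to $Pb_h$ is therefore
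$$\frac{\beta_hh\nu_k}{\sqrt2}(-\sin s_h\,f_{J+1}+\cos s_h\,q)+O(W^{-2})=r_{h+1}-r_h+O(W^{-2}).$$
Including the last cycle, the total cost is $O(1/W)$.

On the return arc the contribution is zero. On track $J$ it is an error $O(1/W)$ in each cycle with $r_h\not\perp f_{J+1}$. Let $\ell^*$ be the number of these cycles.

*Contribution of the equilibrium step.* For $\tau_k\le h<m$, we have $r_h\perp q$ and $\langle r_h,u\rangle\ge0$. Hence $F(r_h,\cdot)\ge0$ on $C$, and we take $g_h=\zeta_h=0$. For $m\le h<\tau_{k+1}$, take
$$g_h=\langle r_h,q\rangle u-\langle r_h,u\rangle q,\qquad\zeta_h=-\sqrt2\,\mu_h\langle r_h,q\rangle\sum_{l\le k}c_le_l'.$$
The first inequality in (3.5) is then an equality. Also $\zeta_h\perp r_h$. By Lemma 2.5(iii), $\zeta_h\perp S^h(H)$, since $h\ge4/\omega_l$ for $l\le k$. We have
$$\mu_hg_h+P\zeta_h=\mu_h\Big(\langle r_h,q\rangle\sum_{l>k}c_le_l-\langle r_h,u\rangle q\Big).\tag{3.6}$$

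Let $\bar\mu=\max\{\mu_h:m\le h<\tau_{k+1}\}$; our choices will give $\bar\mu\le1$. On the exit arc, (3.6) is an error $O(\bar\mu c_{k+1})$. The resulting cost is $O(\bar\mu^2W+\bar\mu\sqrt W)$.

On the return arc, (3.6) equals
$$\mu_hc_{k+1}(-\sin s_h\,q+\cos s_h\,e_{k+1})+O(\mu_hc_{k+2}).$$
This is $r_{h+1}-r_h+O(\mu_h^2+\mu_hc_{k+2})$, with an extra error $O(\bar\mu)$ in the last cycle. The sum of the $\mu_h$ on this arc is $O(\sqrt W)$. By (3.3), the cost is $O(\bar\mu\sqrt W+\eta_{k+1})$.

Altogether, round $k$ costs
$$O\Big(\eta_k+\theta_0t_0^2+\sum_{j=0}^J\Sigma_j+\frac{\ell^*+1}{W}+\bar\mu^2W+\bar\mu\sqrt W\Big).\tag{3.7}$$

**Step 4. Choice of the parameters.** The numbers $\tau_k,c_k,\omega_k,t_0$ are already fixed. We show that all terms after $\eta_k$ in (3.7) can be made arbitrarily small, with $W$ and $m\ge W$ arbitrarily large. This gives (3.3) and a cost $O(\eta_k)$.

In both cases we shall have $t_1\ge m/2$ and $\ell_j:=t_{j+1}-t_j\le\sqrt m$ for $j\ge1$. Once $L_j\ge1$ is known, it follows that
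$$L_j+1\le2L_j\le\tfrac12\theta_j\ell_j^2\le\theta_jt_j=\Lambda_j\qquad(j\ge1).$$

*Case (a).* Take a large integer $\ell$ and put $W=\ell^{5/4}$. Since (D) fails, there are runs of arbitrarily small steps with arbitrarily large sums. Discard an initial part of such a run and any incomplete cycles. We obtain a run of cycles, starting at an arbitrarily large $m$, on which $\mu_h\le1/W$ and $\sum\mu_h\ge W$.

The exit and return arcs use only $O(\sqrt W)$ of this sum. For large $\ell$, the round therefore ends inside the run, and $\bar\mu\le1/W$.

Let $J$ be the largest integer with $2^{J-1}\ell\le\sqrt m$. For large $m$ we have $J\ge2$. Put
$$\theta_0=m^{-8/5},\qquad\ell_j=2^{J-j}\ell,\qquad\theta_j=\frac8{\epsilon\ell_j^2}\qquad(1\le j\le J).$$
Then $t_1\ge m-2\sqrt m$ and $L_0$ has order $m^{2/5}$. For $j\ge1$, we have $L_j\ge\epsilon\theta_j\ell_j(\ell_j-1)/4\ge1$. The sums $\Sigma_j$ are bounded as follows.

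- Since $I_0\subset[1,m]$, we have $\Sigma_0=O(m^3\theta_0^2)=O(m^{-1/5})$.
- The last unit of length of track $0$ takes $O(m^{3/5})$ cycles. Hence $|h-t_1|=O(m^{3/5})$ on $I_1$. As $\theta_1=O(1/m)$, we get $\Sigma_1=O(m^{-1/5})$.
- For $1<j<J$, we have $|h-t_j|\le2\ell_j$ on $I_j$. Hence $\Sigma_j=O(1/\ell_j)$, and these terms add up to $O(1/\ell)$.
- On $I_J$, we have $|h-t_J|=O(W)$. Hence $\Sigma_J=O(W^3\ell^{-4})=O(\ell^{-1/4})$.

Finally, $\ell^*/W\le\ell^{-1/4}$. It suffices to choose first $\ell$ and then $m$ large.

*Case (b).* Fix $0<\delta<\min\{\frac1{12},\frac12(p-\frac18)\}$. Take $J=1$ and
$$\ell_1=\lfloor\sqrt m\rfloor,\qquad\theta_0=m^{-3/2-\delta},\qquad\theta_1=m^{-3/4-2\delta},\qquad W=m^{1/4+3\delta}.$$
The lengths $L_0$ and $L_1$ have orders $m^{1/2-\delta}$ and $m^{1/4-2\delta}$, so both tend to infinity with $m$. We have $\Sigma_0=O(m^3\theta_0^2)=O(m^{-2\delta})$.

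The last unit of length of track $0$ takes $O(m^{1/2+\delta})$ cycles, and $W\le\sqrt m$. Thus $|h-t_1|=O(m^{1/2+\delta})$ on $I_1$, and
$$\Sigma_1=O\big(\theta_1^2m^{3/2+3\delta}+\theta_1^2m^{3/2+\delta}\big)=O(m^{-\delta}).$$
Near the end of track $1$, the increments of $s_h$ have order $\ell_1\theta_1$. So $\ell^*=O(m^{1/4+2\delta})$ and $\ell^*/W=O(m^{-\delta})$. Lastly,
$$\bar\mu\sqrt W=O(m^{-p+1/8+3\delta/2})\to0.$$
It suffices to choose $m$ large.

**Step 5. Conclusion for $N\ge2$.** On $C$, take $T_1=S$, $T_2=P_K$ and $T_i=I$ for $i\ge3$. Let $x_0=r_1$. Clearly $0\in\mathcal F$.

Since $P_K^h=P_K$, (3.5) implies (2.6), with $g_h$ for the bifunction, $\zeta_h$ for $T_1$, $\xi_h$ for $T_2$, and zero for the other mappings. Lemma 2.4 gives
$$\|z_h-r_h\|^2=O\Big(\sum_k\eta_k\Big)=O(\eta)$$
uniformly in $h$. For small $\eta$, we have $\langle z_h,q\rangle\ge3/4$ infinitely often and $\langle z_h,q\rangle\le1/4$ infinitely often. So $\{x_n\}$ does not converge weakly.

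**Step 6. Conclusion for $N=1$.** We let the bifunction supply the vectors $\xi_h$. To keep it finite-valued, we change the domain. In $H\oplus\ell^2$, with $\mathbf 1_k$ denoting the unit vectors of $\ell^2$, consider the closed convex set
$$\widetilde C=\{(x,a):x\in C,\ \eta_k\|Q_kx\|\le a_k\text{ for all }k\}.$$
Let $D$ be the linear operator that fixes $q$ and multiplies $E_k'\oplus E_k''\oplus\mathbb R\mathbf 1_k$ by $1-\omega_{k+1}$. Put $T(x,a)=D(Sx,a)$. By (3.4), $T$ is a nonexpansive self-mapping of $\widetilde C$. In case (b), it is a composition of two firmly nonexpansive mappings and hence averaged [1].

For $h$ in round $k$, put $\pi_h=k\|\xi_h\|\sum_{l\le k-2}\mathbf 1_l$. Define
$$\Phi(y)=\sum_h\mu_h^{-1}\big(-\langle\xi_h+\pi_h,y\rangle\big)_+,\qquad y=(x,a)\in\widetilde C.$$
This function is nonnegative, convex and lower semicontinuous. It vanishes when $x\in K$. It is also finite. Indeed, if $a=0$, then $x\in\mathbb Rq$ and every term vanishes. If $a\ne0$, then $k\sum_{l\le k-2}a_l\to\infty$, so only finitely many terms are nonzero. Consequently
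$$\widetilde F\big((x,a),(\bar x,\bar a)\big)=F(x,\bar x)+\Phi(\bar x,\bar a)-\Phi(x,a)$$
satisfies (A1)–(A4), and $0$ is a common solution.

For $h$ in round $k$, put
$$\tilde r_h=(r_h,\eta_k\mathbf 1_k+\eta_{k+1}\mathbf 1_{k+1}),\qquad\tilde g_h=g_h+\mu_h^{-1}(\xi_h+\pi_h),\qquad\tilde\zeta_h=\zeta_h-\pi_h.$$
Then $\tilde r_h\in\widetilde C$, $\|\tilde r_h\|\le2$ and $\Phi(\tilde r_h)=0$. The vectors $\xi_h,\zeta_h,\pi_h$ are orthogonal to $\tilde r_h$. Bounding $\Phi$ below by its $h$th term proves the first condition in (2.6).

For $l\le k-2$, (3.3) gives $h\ge4/\omega_{l+1}$, so $(1-\omega_{l+1})^h\le1/2$. Hence $\langle\pi_h,y\rangle\le2\langle\pi_h,y-T^hy\rangle$ on $\widetilde C$. By homogeneity of the entry valves, $\zeta_h\perp T^h(\widetilde C)$. As $\zeta_h\perp\pi_h$, we obtain
$$\langle\tilde\zeta_h,y-\tilde r_h\rangle\ge\langle\zeta_h-2\pi_h,y-T^hy\rangle\ge-2\|\tilde\zeta_h\|\|y-T^hy\|.$$
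This is the second condition in (2.6).

Write $\tilde r_h=(r_h,a)$. By (3.4), $Q_lS^jr_h=0$ for all $l<k$ and $j\ge1$. Telescoping gives
$$\|T^h\tilde r_h-(S^hr_h,a)\|\le\sum_{j=1}^h\|(D-I)(S^jr_h,a)\|\le2h\omega_{k+1}.$$
These errors add up to $O(\eta_k)$ over round $k$. The quantities in Lemma 2.4 are now
$$\tilde v_h=v_h+O(h\omega_{k+1}),\qquad\tilde\rho_h=O(k^2\rho_h+h\omega_{k+1}).$$
Changing the $\ell^2$ component at the end of the round costs $O(\eta_k)$. Thus round $k$ costs $O(k^4\eta_k)$, and the total cost is again $O(\eta)$. Starting from $x_0=\tilde r_1$, we conclude as in Step 5.

Both spaces used above are separable and infinite-dimensional, so they are isometric to $\ell^2$. □

For averaged mappings, consecutive high powers are close along the iterates. This limits the acceleration and gives a converse to case (b).

**Theorem 3.3.** *Under the standing assumptions of Section 1, suppose that every $T_i$ is averaged, that $\alpha_n$ is constant, and that $\lambda_n=\bar\lambda(n+1)^{-p}$ with $0\le p\le1/8$. Then the sequence (1.2) converges weakly to the point $\lim P_{\mathcal F}x_n$ of $\mathcal F$.*

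*Proof.* Let $\beta=1-\alpha_n$ and $x^*\in\mathcal F$. By (2.1), there is $c>0$ such that
$$\|T_ix-x^*\|^2\le\|x-x^*\|^2-c\|T_ix-x\|^2$$
for all $i$ and $x$. Since $\|T_i^{j+1}x-T_i^jx\|$ is nonincreasing in $j$, it follows that
$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-c\beta h\|T_i^{h+1}x_n-T_i^hx_n\|^2.$$
So the numbers $\sqrt h\,\|T_i^{h+1}x_n-T_i^hx_n\|$ are square summable in $n$.

Put $\Delta_n=\|x_{n+N}-x_n\|$. This sequence is square summable by Lemma 2.3(i). By (2.2) and (2.3),
$$\Delta_{n+1}\le\Delta_n+\beta\|T_i^{h+1}x_n-T_i^hx_n\|+\Big|1-\frac{\lambda_{n+N}}{\lambda_n}\Big|d_n\le\Delta_n+\frac{a_n}{\sqrt{n+1}},$$
where $\sum a_n^2<\infty$.

Some $j\in[n-\sqrt n,n]$ satisfies $\Delta_j=o(n^{-1/4})$. Summing from $j$ to $n$ and applying the Cauchy–Schwarz inequality gives $\Delta_n=o(n^{-1/4})$. Together with $x_{n+1}-x_n\to0$, this yields
$$\max_{n\le j\le n+n^{1/4}}\|x_j-x_n\|\to0.$$
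Since $\sum d_j^2<\infty$, this last range contains an index $j$ with $d_j=o(n^{-1/8})=o(\lambda_j)$. By Lemma 2.3(iii), every weak cluster point of $\{x_n\}$ lies in $\mathcal F$. Parts (ii) and (iv) of that lemma finish the proof. □

**Corollary 3.4.** *Fix $N\ge1$ and sequences $\{\alpha_n\}$, $\{\lambda_n\}$ satisfying (B). Let the space, the data and the initial point range over those allowed in Section 1.*

(i) *The scheme (1.2) always converges weakly to a point of $\mathcal F$ if and only if (D) holds. The criterion is the same if only nonexpansive mappings are allowed.*

(ii) *Let $\alpha_n$ be constant and $\lambda_n=\bar\lambda(n+1)^{-p}$, with $p\ge0$. The scheme converges weakly to a point of $\mathcal F$ for all data with averaged mappings if and only if $p\le1/8$.*

(iii) *The scheme converges strongly to a point of $\mathcal F$ for all data in which some $T_i$ is semi-compact if and only if $\sum\lambda_n^2=\infty$.*

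*Proof.* If $\sum\lambda_n^2<\infty$, we use the classical rotation example (cf. [3]). Let $C$ be the closed unit disc in $\mathbb R^2$, $T_i=I$, $A=0$ and $F(x,y)=\langle Bx,y\rangle$, where $B$ is the rotation by $\pi/2$. Then $\mathcal F=\{0\}$ and $\|x_{n+1}\|^2=\|x_n\|^2/(1+\lambda_n^2)$. Hence $x_n\not\to0$ when $x_0\ne0$.

This covers $\sum\lambda_n<\infty$ and proves necessity in (iii). The rest of (i) and (ii) follows from Theorems 3.1–3.3.

If $\sum\lambda_n^2=\infty$, then $\liminf d_n/\lambda_n=0$. Semi-compactness and Lemma 2.3(ii), (iii) give a subsequence converging strongly to a point of $\mathcal F$. By Lemma 2.3(i), the whole sequence converges to it. □

**Remark 1.** Condition (D) allows the large steps to have density zero. Let $\lambda_n=\bar\lambda/(n+1)$, except that $\lambda_n=\bar\lambda$ at selected indices. If the selected indices are $2^j$, $j\ge1$, then (D) holds. If they are $2^{j^2}$, then (D) fails, although again $\sum\lambda_n^2=\infty$.

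**Remark 2.** In finite dimensions every mapping is semi-compact in the sense of Section 2. By Corollary 3.4(iii), the examples of Theorem 3.2 must therefore be infinite-dimensional whenever $\sum\lambda_n^2=\infty$. Their construction relies on the growing exponent $h$, and we make no claim about the variant without powers in [8, Corollary 3.2].
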